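\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hess}{\nabla^2}
\newcommand{\hatx}{\hat{X}}
\newcommand{\dd}{\,d}
\newcommand{\D}{\mathsf{D}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\scal}{\langle}{\rangle}

\title{Optimal strong error of Langevin discretizations\\ beyond the stability threshold}
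\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pedrotti and Whalley bound the bias of the unadjusted Langevin algorithm by its strong error, the distance from the stationary Langevin dynamics driven by the same Brownian motion. For log-smooth strongly log-concave targets with condition number $\kappa$ in dimension $d$, their estimate gives precision $\eps$ with $O(\kappa\sqrt d/\eps)$ steps per relaxation time. We determine how far this can be improved by schemes that use the potential freely and evaluate the Brownian path at adaptively chosen times. For $d,\kappa\ge2$ and $\eps\le\sqrt d$, the optimal number of Brownian evaluations is $\min\{\sqrt{\kappa d}/\eps,\,d/\eps^2\}$, up to universal constants. In particular, it stays bounded as $\kappa\to\infty$. It is attained by replacing the gradient step with the reverse heat flow, which has mean-square error at most $5hd$ for every step-size $h$, uniformly in time and in the smoothness constant. The proximal sampler satisfies the same error bound. An example shows that this can fail far from equilibrium: from the worst starting point, the optimal number is of order $\sqrt{\kappa d}/\eps$ whenever $d\ge3$, $\kappa\ge16$ and $\eps\le c\sqrt d$.
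\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi\propto e^{-V}$ on $\R^d$ are time discretizations of the \emph{Langevin dynamics}
\begin{equation}\label{eq:LD}
  dX_t=-\nabla V(X_t)\dd t+\sqrt2\dd B_t,
\end{equation}
where $B$ is a standard Brownian motion independent of $X_0$. The simplest one is the \emph{unadjusted Langevin algorithm (ULA)} with step-size $h>0$,
\begin{equation}\label{eq:ULA}
  \hatx_{k+1}=\hatx_k-h\nabla V(\hatx_k)+\sqrt2\,(B_{(k+1)h}-B_{kh}).
\end{equation}
Such schemes are usually compared under the following hypothesis.

\begin{assumption}\label{ass:main}
We have $V\in C^2(\R^d)$ and $\alpha I_d\preceq\hess V\preceq\beta I_d$, where $0<\alpha\le\beta$. We write $\kappa=\beta/\alpha$.
\end{assumption}

\paragraph{Limits of the synchronous coupling}
Pedrotti and Whalley \cite{PW26} recently proved that the Wasserstein bias of ULA is at most $6h\sqrt{\kappa\beta d}$ under Assumption \ref{ass:main}. Their proof starts \eqref{eq:LD} and \eqref{eq:ULA} from the same point $X_0\sim\pi$ and bounds the \emph{strong error}:
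\begin{equation}\label{eq:PW}
  \norm{X_{kh}-\hatx_k}_{L^2}\le6h\sqrt{\kappa\beta d}\qquad\text{if }h\le1/\beta.
\end{equation}
(They state this for regular $V$ and $k\to\infty$, but their recursion gives it for every $k$.) Some restriction on $h$ is needed for ULA, which can diverge above the stability threshold $2/\beta$. We ask how much of \eqref{eq:PW} is forced by the diffusion itself. Could another scheme do better, and could it follow the diffusion with steps much longer than $1/\beta$? Does it matter that the diffusion starts at equilibrium?

Fix the horizon $T=1/\alpha$, which is the relaxation time of \eqref{eq:LD}. A \emph{method with $N$ evaluations} knows $V$ and $X_0$, and may use a random seed independent of $(X_0,B)$. It reads the vector $B_t$ at $N$ times in $[0,T]$, each chosen measurably from what it has seen so far, and returns a measurable function $\hatx$ of this information. Computations involving $V$ are free. The class contains ULA with arbitrary step-sizes, implicit schemes, and deterministic and randomized midpoint methods. We set
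\[
  e_N(\kappa,d)=\sup_V\,\inf_{\hatx}\ \sqrt\alpha\,\norm{X_T-\hatx}_{L^2},\qquad X_0\sim\pi,
\]
where $V$ ranges over the potentials in Assumption \ref{ass:main} and $\hatx$ over the methods with $N$ evaluations. By scaling, this depends on $\alpha$ and $\beta$ only through $\kappa$. Estimate \eqref{eq:PW} reads $e_N\le6\kappa\sqrt d/N$ for $N\ge\kappa$. Our main result gives the order of $e_N$ for all $N$.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for all $d\ge2$, $\kappa\ge2$ and $N\ge1$,
\[
  c\sqrt d\,\min\Big\{\frac{\sqrt\kappa}{N},\frac1{\sqrt N}\Big\}
  \le e_N(\kappa,d)\le
  3\sqrt d\,\min\Big\{\frac{\sqrt\kappa}{N},\frac1{\sqrt N}\Big\}.
\]
Hence, for $0<\eps\le\sqrt d$, the least $N\ge1$ with $e_N\le\eps$ is of order $\min\{\sqrt{\kappa d}/\eps,\,d/\eps^2\}$.
\end{theorem}

In the range where \eqref{eq:PW} applies, a change of scheme can therefore gain a factor $\sqrt\kappa$ and no more. Beyond the stability threshold, the optimal order drops from $1$ to $1/2$ and the condition number disappears altogether.

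The upper bound comes from an explicit scheme. Let $\pi_r=\pi*\mathcal N(0,rI_d)$ and $V_r=-\log\pi_r$. The \emph{reverse heat flow} is the map $\D_r\colon y_0\mapsto y_r$ obtained by solving
\[
  \dot y_u=-\tfrac12\nabla V_{r-u}(y_u),\qquad0\le u\le r.
\]
It sends $\pi_r$ to $\pi$, and $\D_{2h}(y)=y-h\nabla V(y)+o(h)$. We use it in place of the gradient step:
\begin{equation}\label{eq:scheme}
  \hatx_{k+1}=\D_{2h}\big(\hatx_k+\sqrt2\,(B_{(k+1)h}-B_{kh})\big).
\end{equation}
Our analysis also covers the \emph{proximal sampler} \cite{LST21,CCSW22}. One step of this algorithm draws $y\sim\mathcal N(\hatx_k,hI_d)$ and then draws $\hatx_{k+1}$ from
\[
  \nu_{h,y}(dx)\propto\exp\big(-V(x)-\abs{x-y}^2/(2h)\big)\dd x.
\]

\begin{theorem}\label{thm:upper}
Let $V\in C^2(\R^d)$ satisfy $0\preceq\hess V\preceq\beta I_d$ and $\int e^{-V}<\infty$. For any $h>0$, put
\[
  \sigma^2=\min\{4\beta h^2,\,5h\}.
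\]
If $\hatx_0=X_0\sim\pi$, then the iterates \eqref{eq:scheme} have law $\pi$ and satisfy
\begin{equation}\label{eq:subgaussian}
  \E\exp\scal{\lambda,\hatx_k-X_{kh}}\le\exp\big(\sigma^2\abs\lambda^2/2\big)
  \qquad\text{for all }k\ge0,\ \lambda\in\R^d.
\end{equation}
In particular, $\E\abs{\hatx_k-X_{kh}}^2\le\sigma^2d$. The proximal sampler can be realized as a function of $(X_0,B)$ in such a way that the same bounds hold.
\end{theorem}

The bound $5hd$ involves neither $\beta$ nor the time $kh$, and it needs no strong convexity. It also extends to initial laws of finite relative entropy.

\begin{corollary}\label{cor:KL}
In Theorem \ref{thm:upper}, suppose instead that $\hatx_0=X_0\sim\mu$. Then, for all $k\ge0$,
\[
  \E\abs{\hatx_k-X_{kh}}^2\le\sigma^2\big(2d+4\KL(\mu\,|\,\pi)\big).
\]
\end{corollary}

Under Assumption \ref{ass:main}, the usual initialization $\mu=\mathcal N(\arg\min V,\beta^{-1}I_d)$ has $\KL(\mu\,|\,\pi)\le\frac d2\log\kappa$, so it costs only a logarithm. Our last result shows that some condition on the initial law is necessary. Define $e_N^*(\kappa,d)$ in the same way as $e_N(\kappa,d)$, but with a deterministic starting point $X_0=x_0$ and with the supremum taken over both $V$ and $x_0$.

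\begin{theorem}\label{thm:far}
There is a universal constant $c>0$ such that, for all $d\ge3$, $\kappa\ge16$ and $N\ge1$,
\[
  c\sqrt d\,\min\Big\{\frac{\sqrt\kappa}N,1\Big\}\le e_N^*(\kappa,d)\le\sqrt d\,\min\Big\{\frac{\sqrt\kappa}N,1\Big\}.
\]
\end{theorem}

For a small fixed value of $\eps/\sqrt d$, a bounded number of evaluations thus suffices at equilibrium, whereas the worst starting point requires order $\sqrt\kappa$ of them.

Two remarks on scope are in order. First, we count Brownian evaluations and not gradient queries. The map $\D_{2h}$ uses the smoothed potentials $V_r$, and we do not claim that it can be computed with few calls to $\nabla V$. Second, the lower bounds concern the strong error. They limit what a synchronous coupling with \eqref{eq:LD} can prove, and they do not bound the distance between laws from below.

\subsubsection*{Literature overview}
Before \cite{PW26}, strong error bounds of order $h\sqrt d$ under Assumption \ref{ass:main} were known for the randomized midpoint method \cite{SL19,HBE20,YKD24}. They also require $h\lesssim1/\beta$, and the resulting complexity has leading term $\kappa\sqrt d/\eps$. For convex potentials without a smoothness bound, the general estimates that we know of concern projected or implicit Euler schemes. They have order $h^{1/4}$ up to logarithms, with constants depending on the horizon and on the potential or domain \cite{Slo01,EKKL22,Leh23}. In law, better rates than $\sqrt d/\eps$ are possible: Heun's method needs $\widetilde O(\kappa^{4/3}d^{1/3}\eps^{-2/3})$ steps in Wasserstein distance \cite{CCLZ26}.

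Lower bounds in terms of Brownian evaluations go back to Clark and Cameron \cite{CC80}, who identified the order $1/N$ for additive noise. Adaptive evaluation times are treated in \cite{MG04,HHM19}, and irregular drifts in \cite{EMY25}. The constants in these results depend on the equation, whereas Theorems \ref{thm:main} and \ref{thm:far} are about the joint dependence on $N$ and $\kappa$, including the range $N\ll\kappa$. For the underdamped dynamics, \cite{CLW21} finds the optimal strong error $\sqrt d\,N^{-3/2}$ in a model that also counts gradients, and leaves the dependence on $\kappa$ open.

Several of our ingredients come from earlier work. The map $\D_r$ is the heat flow transport map of Kim and Milman \cite{KM12}, see also \cite{KP23}. Alternating it with the addition of noise is known in generative modelling as restart sampling \cite{Xu23}. From \cite{PW26} we take the ideas of writing the local error at equilibrium as a corrector plus a martingale, and of regularizing by Gaussian convolution. Our martingale runs backward in time, in the spirit of \cite{LZ88}; conditioning a local error on the endpoint of the step is also used in \cite{CCLZ26}. That paper couples oscillatory coordinates to a weakly confined one in its lower bound for Heun's method, and our example in Section \ref{sec:hard} has a similar slow--fast structure. To our knowledge, the interpolation in Section \ref{sec:upper}, whose derivative is exactly a backward martingale, is new.

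\section{Proof of Theorem \ref{thm:main}}

The upper bound is Theorem \ref{thm:upper} with $h=1/(\alpha N)$ and $k=N$. Here we prove the lower bound. We first reduce it to an estimate on the sensitivity of $X_T$ to local changes of $B$, and then construct the potential.

\subsection{A lower bound for adaptive methods}

Fix $n\ge1$, and let $\delta=T/n$ and $t_k=k\delta$. For $0\le k<n$ consider the tent functions
\[
  \Lambda_k(t)=\delta^{-1/2}\big(\min\{t-t_k,\,t_{k+1}-t\}\big)_+,
  \qquad\int\dot\Lambda_k^2=1,\qquad\int\Lambda_k=\tfrac14\delta^{3/2}.
\]
Given deterministic unit vectors $u_k\in\R^d$, set
\[
  G_k=\int_0^T\dot\Lambda_k(t)\scal{u_k,dB_t},\qquad B^\perp=B-\sum_kG_k\Lambda_ku_k.
\]
The $G_k$ are independent standard Gaussians, independent of $(X_0,B^\perp)$, and $B^\perp$ agrees with $B$ at the times $t_k$. For a function $F$ of $(X_0,B)$, we write $\partial_kF$ for its derivative with respect to $G_k$.

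\begin{lemma}\label{lem:adaptive}
Let $F\in L^2$ be real-valued and $C^1$ in each $G_k$, with $\abs{\partial_kF}\le L$. Let $m_0,\dots,m_{n-1}$ be functions of $(X_0,B^\perp)$ with values in $[-1,1]$. Then every real-valued output $\hat F$ of a method with $N$ evaluations satisfies
\[
  \norm{F-\hat F}_{L^2}\ge\frac1{\sqrt n}\Big(\sum_{k=0}^{n-1}\E[m_k\,\partial_kF]-NL\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $\hat F\in L^2$. Let $I_k$ be the indicator of the event that no evaluation time falls in $(t_k,t_{k+1})$. At most $N$ of the $I_k$ vanish. Changing $G_k$ modifies $B$ only on this open interval, so it has no effect on the method before the method first looks there. Consequently $I_k$, $I_k\hat F$ and $I_kI_j$ do not depend on $G_k$.

Put $\Xi=\sum_kI_km_kG_k$. Integrating first in $G_k$ gives
\[
  \E[\hat F\,\Xi]=0,\qquad\E[\Xi^2]=\sum_k\E[I_km_k^2]\le n.
\]
By Gaussian integration by parts,
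\[
  \E[F\,\Xi]=\sum_k\E[I_km_k\,\partial_kF]\ge\sum_k\E[m_k\,\partial_kF]-NL.
\]
The Cauchy--Schwarz inequality applied to $\E[(F-\hat F)\Xi]$ concludes the proof.
\end{proof}

\subsection{A slow coordinate driven by a fast one}\label{sec:hard}

A stiff coordinate quickly forgets the past, so a method could approximate it by placing all its evaluations near $T$. We therefore let the stiff coordinate exert a nonlinear force on a slow one, which keeps a record of the whole time interval.

By scaling, take $\alpha=2/3$, so that $\beta=2\kappa/3$ and $T=3/2$. Let $\eta\in(0,1/3]$ be a small universal constant, and let $b$ satisfy
\begin{equation}\label{eq:b}
  1\le b\le\kappa/2,\qquad b\delta\le\eta.
\end{equation}
We choose $\eta$, $n$ and $b$ at the end. Define
\[
  W(x,y)=\frac{x^2}2+\frac{by^2}2+\eta\,\psi(x,\sqrt b\,y),\qquad\psi(\xi,\zeta)=\cos\xi\cos\zeta.
\]
The matrix $\hess\psi$ has operator norm at most $1$. Hence the spectrum of $\hess W$ lies in $[1-\eta,(1+\eta)b]\subset[\alpha,\beta]$. Let $V$ be the sum of $\lfloor d/2\rfloor$ copies of $W$ acting on disjoint pairs of coordinates, plus $x_d^2/2$ if $d$ is odd. Squared errors add over the pairs, so it suffices to treat one of them.

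In the variables $\xi=x$ and $\zeta=\sqrt b\,y$, with subscripts on $\psi$ denoting partial derivatives, the dynamics of the first pair is
\[
  d\xi=-(\xi+\eta\psi_1)\dd t+\sqrt2\dd B^1,\qquad
  d\zeta=-b(\zeta+\eta\psi_2)\dd t+\sqrt{2b}\dd B^2.
\]
Let $(\xi^0,\zeta^0)$ solve these equations with $\eta=0$, using the same initial point and noise. Variation of constants gives
\begin{equation}\label{eq:close}
  \abs{\xi_t-\xi_t^0}\le\eta,\qquad\abs{\zeta_t-\zeta^0_t}\le\eta.
\end{equation}
We apply Lemma \ref{lem:adaptive} to $F=\xi_T$, with every $u_k$ equal to the second coordinate vector. All implied constants below are universal.

\paragraph{Sensitivity to one interval}
Fix $k$ and let $p_t=\partial_k\xi_t$ and $q_t=\partial_k\zeta_t$. Differentiating the equations yields
\begin{align*}
  p_t&=-\eta\int_0^te^{-(t-s)}(\psi_{11}p_s+\psi_{12}q_s)\dd s,\\
  q_t&=q^0_t-\eta\int_0^tbe^{-b(t-s)}(\psi_{12}p_s+\psi_{22}q_s)\dd s,
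\end{align*}
where the derivatives of $\psi$ are evaluated at $(\xi_s,\zeta_s)$ and
\begin{equation}\label{eq:q0}
  q_t^0=\sqrt{2b}\,\Big(\Lambda_k(t)-\int_0^tbe^{-b(t-s)}\Lambda_k(s)\dd s\Big).
\end{equation}
Let $M=\sqrt{2b}\int\Lambda_k=\frac14\sqrt{2b}\,\delta^{3/2}$, and denote by $\norm\cdot_1$ the norm of $L^1([0,T])$. Both convolution kernels have mass at most $1$, and $\abs{\psi_{ij}}\le1$. Therefore $\norm{q^0}_1\le2M$ and
\[
  \max\{\norm p_1,\norm{q-q^0}_1\}\le\eta\,(\norm p_1+\norm q_1).
\]
Since $\eta\le1/3$, it follows that $\norm p_1+\norm q_1\le6M$, and the maximum above is at most $6\eta M$. We insert these bounds and \eqref{eq:close} in the formula for $\partial_kF=p_T$. With $\Phi_t=\sin\xi_t^0\sin\zeta_t^0$, we obtain for every realization
\begin{equation}\label{eq:sensitivity}
  \abs{\partial_kF}\le6\eta M,\qquad
  \partial_kF=-\eta\int_{t_k}^Te^{-(T-t)}\,\Phi_t\,q_t^0\dd t+O(\eta^2M).
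\end{equation}

\paragraph{Correlation estimate}
We choose for $m_k$ an approximation of $-\Phi_{t_k}$, namely
\[
  m_k=-\sin\xi^0_{t_k}\sin\bar\zeta_k,\qquad
  \bar\zeta_k=e^{-bt_k}\zeta_0+\sqrt{2b}\sum_{j<k}e^{-b(t_k-t_{j+1})}\big(B^2_{t_{j+1}}-B^2_{t_j}\big).
\]
This is a function of $(X_0,B^\perp)$. By the It\^o isometry and \eqref{eq:b},
\[
  \E\abs{\zeta^0_{t_k}-\bar\zeta_k}^2\le2(b\delta)^3\sum_{i\ge0}e^{-2b\delta i}\le3(b\delta)^2\le3\eta^2,
\]
so $\E\abs{m_k+\Phi_{t_k}}=O(\eta)$.

If $(\xi_0,\zeta_0)$ were standard Gaussian, then $\xi^0$ and $\zeta^0$ would be independent stationary Ornstein--Uhlenbeck processes. Jointly Gaussian standard variables $Z,Z'$ with correlation $a$ satisfy $\E[\sin Z\sin Z']=e^{-1}\sinh a$. In that case we would therefore have
\[
  \E[\Phi_{t_k}\Phi_{t_k+u}]=\Gamma(u)\coloneqq e^{-2}\sinh(e^{-u})\sinh(e^{-bu}).
\]
The actual law of $(\xi_0,\zeta_0)$ has density between $e^{-2\eta}$ and $e^{2\eta}$ with respect to the standard Gaussian, which changes this expectation by $O(\eta)$. Writing $\gamma(u)=e^u\Gamma(u)$, we deduce from \eqref{eq:sensitivity} that
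\begin{equation}\label{eq:correlation}
  \E[m_k\,\partial_kF]=\eta\,e^{-(T-t_k)}\int_{t_k}^T\gamma(t-t_k)\,q_t^0\dd t+O(\eta^2M).
\end{equation}
By \eqref{eq:q0} and Fubini's theorem, the integral equals
\[
  \sqrt{2b}\int_{t_k}^{t_{k+1}}\Lambda_k(s)\Big[\gamma(s-t_k)-\int_s^Tbe^{-b(t-s)}\gamma(t-t_k)\dd t\Big]\dd s.
\]
The inequality $\sinh a\le a\sinh1$ on $[0,1]$ gives $\gamma(u)\le\Gamma(0)e^{-bu}$, so the inner integral is at most $\Gamma(0)/2$. Moreover, $\delta\le b\delta\le\eta$, so $\gamma\ge\frac34\Gamma(0)$ on $[0,\delta]$ when $\eta$ is small. The bracket is then at least $\Gamma(0)/4$. Set $c_0=e^{-3/2}\Gamma(0)/4$, a universal constant. In view of \eqref{eq:correlation}, we can fix a universal $\eta$ such that
\[
  \E[m_k\,\partial_kF]\ge\tfrac12c_0\,\eta M\qquad\text{for all }k.
\]

\paragraph{Choice of the parameters}
Take $n=\lceil N\max\{24/c_0,\,T/\eta\}\rceil$ and $b=\min\{\kappa/2,\,\eta/\delta\}$, so that \eqref{eq:b} holds. Lemma \ref{lem:adaptive} with $L=6\eta M$ gives
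\[
  \norm{F-\hat F}_{L^2}\ge\tfrac14c_0\,\eta M\sqrt n\gtrsim\frac{\sqrt b}{n}\gtrsim\min\Big\{\frac{\sqrt\kappa}N,\frac1{\sqrt N}\Big\}.
\]
Summing the squares over the $\lfloor d/2\rfloor\ge d/3$ pairs proves Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We begin with some facts about the heat flow. Write $f_r=\nabla V_r$ and $A_r=\hess V_r$. For $r>0$ we have $A_r(y)=r^{-1}I_d-r^{-2}\operatorname{Cov}(\nu_{r,y})$. The Cram\'er--Rao and Brascamp--Lieb inequalities place this covariance between $(\beta+1/r)^{-1}I_d$ and $rI_d$, whence
\begin{equation}\label{eq:hessian}
  0\preceq A_r\preceq\min\{\beta,1/r\}\,I_d.
\end{equation}
The convex $C^1$ functions $V_r$ converge pointwise to the $C^1$ function $V_0$ as $r\downarrow0$, so their gradients converge locally uniformly. Thus $(r,x)\mapsto f_r(x)$ is continuous on $[0,\infty)\times\R^d$ and $\beta$-Lipschitz in $x$. In particular, all the differential equations below are well posed.

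The heat equation $\partial_r\pi_r=\frac12\Delta\pi_r$ is a continuity equation with velocity $\frac12f_r$, and $\D_r$ is the inverse of the associated flow. Hence $\D_r$ sends $\pi_r$ to $\pi$. It is $1$-Lipschitz because every $V_r$ is convex.

We treat the diffusion and both algorithms as members of one family. A \emph{schedule} is a continuous piecewise linear function $\rho\colon[0,h]\to[0,\infty)$ with $\rho(0)=0$ and $\dot\rho\le2$. One step with schedule $\rho$ from the point $x$ solves
\begin{equation}\label{eq:family}
  Y_0=x,\qquad dY_t=-\big(1-\tfrac12\dot\rho(t)\big)f_{\rho(t)}(Y_t)\dd t+\sqrt2\dd B_t,\qquad0\le t\le h,
\end{equation}
and returns $\D_{\rho(h)}(Y_h)$. Successive steps use successive pieces of the Brownian path. The densities $\pi_{\rho(t)}$ solve the Fokker--Planck equation of \eqref{eq:family}. So if $x\sim\pi$, then $Y_t\sim\pi_{\rho(t)}$ for all $t$, and the step preserves $\pi$. Three schedules are relevant.
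\begin{itemize}
  \item The schedule $\rho=0$ gives the Langevin dynamics at the times $kh$.
  \item The schedule $\rho(t)=2t$ gives the scheme \eqref{eq:scheme}.
  \item The schedule $\rho(t)=2\min\{t,h-t\}$ gives the proximal sampler. The first half of the step adds $\mathcal N(0,hI_d)$ noise. The second half is the time reversal of $\sqrt2B$ started from $\pi$, and takes a point $y$ to the law $\nu_{h,y}$; see \cite{CCSW22}.
\end{itemize}
It therefore suffices to prove \eqref{eq:subgaussian} for the chain $\hatx_k$ associated with an arbitrary schedule $\rho$. We do so first under an extra hypothesis, which is removed in Section \ref{sec:removing}.

\begin{assumption}\label{ass:regular}
The function $(r,x)\mapsto V_r(x)$ is smooth on $[0,\infty)\times\R^d$.
\end{assumption}

We will use the time reversal theorem of Haussmann and Pardoux \cite{HP86} in the following form. Suppose that $dY_t=a_t(Y_t)\dd t+\sqrt2\dd B_t$ on $[0,h]$, where $a_t$ is Lipschitz and of linear growth, uniformly in $t$. Suppose also that $Y_t$ has a positive density $p_t$, with $p$ and $\nabla p$ continuous on $[0,h]\times\R^d$. Then $(Y_{h-s})_s$ is a diffusion with the same diffusion coefficient and with drift $-a_{h-s}+2\nabla\log p_{h-s}$.

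\subsection{Proof for regular distributions}

For $\theta\in[0,1]$, let $(X_j^\theta)_j$ be the chain with schedule $\theta\rho$, started from $X_0\sim\pi$ and driven by $B$. Then $X_k^0=X_{kh}$, $X_k^1=\hatx_k$, and every $X^\theta_j$ has law $\pi$. Since the noise is additive, \eqref{eq:family} reduces to an ordinary differential equation. Under Assumption \ref{ass:regular}, the map $\theta\mapsto X_k^\theta$ is therefore $C^1$ for every realization. Our aim is to show that, for $0<\theta<1$,
\begin{equation}\label{eq:goal}
  \E\exp\scal{\lambda,\partial_\theta X_k^\theta}\le\exp\big(\sigma_\theta^2\abs\lambda^2/2\big),
  \qquad\sigma_\theta^2=\frac1{1-\theta}\min\Big\{\beta h^2,\frac h{2\theta}\Big\}.
\end{equation}
We need the identities
\begin{equation}\label{eq:heat}
  \partial_rf_r=\tfrac12\Delta f_r-A_rf_r,\qquad\partial_r\D_r=-\tfrac12(\nabla\D_r)f_r,
\end{equation}
where $\nabla\D_r$ is the Jacobian matrix. The first follows from the heat equation. The second holds because $\D_r$ inverts the flow of $\frac12f_r$.

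\paragraph{Local error decomposition}
Fix $\theta\in(0,1)$ and consider one step with schedule $\theta\rho$, started from $\pi$. Its drift is
\[
  a_t=-\chi_tf_{\theta\rho(t)},\qquad\chi_t=1-\tfrac12\theta\dot\rho(t)\ge1-\theta.
\]
Since $Y_t\sim\pi_{\theta\rho(t)}$, the reversed path $\tilde Y_s=Y_{h-s}$ satisfies
\begin{equation}\label{eq:reversed}
  d\tilde Y_s=-(2-\chi)f\dd s+\sqrt2\dd\tilde B_s
\end{equation}
for a Brownian motion $\tilde B$ independent of $\tilde Y_0=Y_h$. Here and in the rest of this paragraph, $\rho$, $\dot\rho$ and $\chi$ are evaluated at $t=h-s$, while $f$, $A$ and their derivatives are evaluated at $r=\theta\rho(t)$ and at the point $\tilde Y_s$.

The Jacobian matrix $J_s$ of $Y_h$ with respect to $Y_{h-s}$ solves
\[
  J_0=I_d,\qquad\dot J_s=-\chi J_sA,
\]
so it is adapted to the reversed process. The derivative of $Y_h$ with respect to $\theta$, with the starting point held fixed, is
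\[
  \int_0^hJ_s\,\partial_\theta a\dd s,\qquad\text{where }\ \partial_\theta a=\tfrac12\dot\rho f-\chi\rho\,\partial_rf.
\]
By the second identity in \eqref{eq:heat}, the corresponding derivative of the output $\D_{\theta\rho(h)}(Y_h)$ is $QM$, with
\[
  Q=\nabla\D_{\theta\rho(h)}(Y_h),\qquad
  M=\int_0^hJ_s\,\partial_\theta a\dd s-\tfrac12\rho(h)f_{\theta\rho(h)}(Y_h).
\]
Note that $Q$ is a function of $Y_h$ with operator norm at most $1$, and that $M$ and $J_h$ are functions of the path $Y$.

The main point is that $M$ is a stochastic integral in reversed time, with no remainder. Apply It\^o's formula to the corrector $g_s=\frac12\rho J_sf$, using \eqref{eq:reversed} and $\frac12\theta\dot\rho=1-\chi$:
\begin{align*}
  dg_s&=J_s\Big[-\frac{\dot\rho}2f-\frac{\rho\chi}2Af-\rho(1-\chi)\partial_rf+\frac\rho2\big(\Delta f-(2-\chi)Af\big)\Big]\dd s+\frac\rho{\sqrt2}J_sA\dd\tilde B_s\\
  &=-J_s\,\partial_\theta a\dd s+\frac\rho{\sqrt2}J_sA\dd\tilde B_s.
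\end{align*}
The second line uses $\Delta f-2Af=2\partial_rf$. We have $g_0=\frac12\rho(h)f_{\theta\rho(h)}(Y_h)$, and $g_h=0$ because $\rho(0)=0$. Integrating, we find
\begin{equation}\label{eq:martingale}
  M=\frac1{\sqrt2}\int_0^h\rho\,J_sA\dd\tilde B_s.
\end{equation}

The quadratic variation of this integral is controlled by the contraction of the Jacobian. Fix $v\in\R^d$ and let $w_s=J_s^\top v$, so that $\frac d{ds}\abs{w_s}^2=-2\chi\scal{Aw_s,w_s}$. By \eqref{eq:hessian} and $\rho\le2h$,
\[
  \tfrac14\rho^2A^2\preceq\min\Big\{\beta h^2,\frac h{2\theta}\Big\}A\preceq\sigma_\theta^2\,\chi A.
\]
The quadratic variation of $\scal{v,M}$ is therefore
\[
  \frac12\int_0^h\rho^2\abs{Aw_s}^2\dd s\le\sigma_\theta^2\int_0^h2\chi\scal{Aw_s,w_s}\dd s=\sigma_\theta^2\big(\abs v^2-\abs{J_h^\top v}^2\big).
\]
These computations are valid for \eqref{eq:reversed} started from any point $y$. Since a stochastic exponential is a supermartingale, we conclude that, for all $v$ and $y$,
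\begin{equation}\label{eq:onestep}
  \E\Big[\exp\Big(\scal{v,M}-\frac{\sigma_\theta^2}2\big(\abs v^2-\abs{J_h^\top v}^2\big)\Big)\,\Big|\,Y_h=y\Big]\le1.
\end{equation}

\paragraph{Global error bound}
Let $Y^j$ be the path of the step from $X_j^\theta$ to $X_{j+1}^\theta$, and let $Q_j$, $M_j$ and $K_j$ be the values of $Q$, $M$ and $J_h$ for that step. By the chain rule,
\[
  \partial_\theta X_0^\theta=0,\qquad\partial_\theta X_{j+1}^\theta=Q_j\big(K_j\,\partial_\theta X_j^\theta+M_j\big).
\]
Define $v_{k-1}=Q_{k-1}^\top\lambda$ and $v_{j-1}=Q_{j-1}^\top K_j^\top v_j$. Then $\abs{v_{k-1}}\le\abs\lambda$ and $\abs{v_{j-1}}\le\abs{K_j^\top v_j}$, and hence
\begin{equation}\label{eq:telescope}
  \scal{\lambda,\partial_\theta X_k^\theta}=\sum_{j=0}^{k-1}\scal{v_j,M_j},\qquad
  \sum_{j=0}^{k-1}\big(\abs{v_j}^2-\abs{K_j^\top v_j}^2\big)\le\abs\lambda^2.
\end{equation}
Let $\mathcal H_j$ be the $\sigma$-algebra generated by $Y_h^j$ and the later paths $Y^{j+1},\dots,Y^{k-1}$, and put
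\[
  E_j=\exp\Big(\scal{v_j,M_j}-\frac{\sigma_\theta^2}2\big(\abs{v_j}^2-\abs{K_j^\top v_j}^2\big)\Big).
\]
The vector $v_j$ and the variables $E_i$ with $i>j$ are $\mathcal H_j$-measurable. The later paths are functions of $Y_h^j$ and of Brownian increments independent of $Y^j$. So the conditional law of $Y^j$ given $\mathcal H_j$ is its conditional law given $Y^j_h$, and \eqref{eq:onestep} yields $\E[E_j\mid\mathcal H_j]\le1$. Conditioning successively on $\mathcal H_0,\dots,\mathcal H_{k-1}$, we get $\E[E_0\cdots E_{k-1}]\le1$. Together with \eqref{eq:telescope}, this proves \eqref{eq:goal}.

It remains to integrate in $\theta$. We have
\[
  \bar\sigma\coloneqq\int_0^1\sigma_\theta\dd\theta
  \le\min\Big\{h\sqrt\beta\int_0^1\frac{d\theta}{\sqrt{1-\theta}},\ \sqrt h\int_0^1\frac{d\theta}{\sqrt{2\theta(1-\theta)}}\Big\}\le\sigma.
\]
Jensen's inequality for the probability measure $\sigma_\theta\dd\theta/\bar\sigma$ and \eqref{eq:goal} give
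\[
  \E\exp\scal{\lambda,X_k^1-X_k^0}
  \le\int_0^1\E\exp\scal[\Big]{\frac{\bar\sigma}{\sigma_\theta}\lambda,\partial_\theta X_k^\theta}\,\frac{\sigma_\theta}{\bar\sigma}\dd\theta
  \le\exp\big(\bar\sigma^2\abs\lambda^2/2\big),
\]
which implies \eqref{eq:subgaussian}.

\subsection{Removing Assumption \ref{ass:regular}}\label{sec:removing}

For $\tau>0$, the target $\pi_\tau$ satisfies the hypotheses of Theorem \ref{thm:upper} with the same $\beta$, by \eqref{eq:hessian}. It also satisfies Assumption \ref{ass:regular}, because its smoothed potentials are the functions $V_{\tau+r}$. Run the diffusion and the chain for this target from $X_0+\sqrt\tau Z$, where $Z$ is an independent standard Gaussian vector, using the same $B$.

As $\tau\downarrow0$, the vector fields $f_{\tau+r}$ converge to $f_r$ locally uniformly in $(r,x)$, and they are all $\beta$-Lipschitz. By Gr\"onwall's lemma, the positions after $k$ steps converge almost surely to $X_{kh}$ and $\hatx_k$. Fatou's lemma gives \eqref{eq:subgaussian} for $\pi$. Expanding at $\lambda=0$ gives the second moment bound and completes the proof.\qed

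\subsection{Proof of Corollary \ref{cor:KL}}

The error $H=\hatx_k-X_{kh}$ is a fixed function of $(X_0,B)$. Apply \eqref{eq:subgaussian} with $\lambda=Z/(\sqrt2\,\sigma)$ and average over an independent standard Gaussian vector $Z$. This gives
\[
  \E_\pi\exp\big(\abs H^2/(4\sigma^2)\big)\le\E\exp\big(\abs Z^2/4\big)=2^{d/2},
\]
where the subscript indicates the law of $X_0$. The two laws of $(X_0,B)$ have relative entropy $\KL(\mu\,|\,\pi)$. By the Donsker--Varadhan inequality,
\[
  \E_\mu\abs H^2\le4\sigma^2\Big(\KL(\mu\,|\,\pi)+\frac d2\log2\Big),
\]
and the claim follows.\qed

\section{Proof of Theorem \ref{thm:far}}

By scaling, take $\alpha=1$, so that $\beta=\kappa$ and $T=1$.

\subsection{Upper bound}

Let $h=1/N$ and $\hatx=\E[X_1\mid B_h,\dots,B_{Nh}]$. For a unit vector $e$, the Malliavin derivative of $\scal{e,X_1}$ at time $t$ is $\sqrt2\,v_t$, where $\dot v_t=\hess V(X_t)v_t$ and $v_1=e$. Given the grid values, $B$ is Gaussian, and its Cameron--Martin directions are those that vanish on the grid. The Gaussian Poincar\'e inequality thus gives
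\[
  \E\scal{e,X_1-\hatx}^2\le2\,\E\int_0^1\abs{v_t-\bar v_t}^2\dd t
  \le2\,\E\min\Big\{h^2\int_0^1\abs{\dot v_t}^2\dd t,\ \int_0^1\abs{v_t}^2\dd t\Big\},
\]
where $\bar v_t$ is the average of $v$ over the grid interval containing $t$. Moreover,
\[
  \frac d{dt}\abs{v_t}^2=2\scal{\hess V(X_t)v_t,v_t}\ge2\max\big\{\abs{\dot v_t}^2/\kappa,\ \abs{v_t}^2\big\}.
\]
The two integrals are therefore at most $\kappa/2$ and $1/2$. Summing over an orthonormal basis, we obtain $\E\abs{X_1-\hatx}^2\le d\min\{\kappa h^2,1\}$.

\subsection{Lower bound}

The idea is to let the stiff direction of the Hessian rotate. The slow direction then turns with it, and at angular speeds up to order $\sqrt\kappa$ this causes only a bounded amount of contraction. We first study a linear equation with this behaviour, and then realize it by a convex potential.

\paragraph{A rotating linear equation}
Put
\[
  c_1=e^{-3}/2,\qquad n=\lceil2N/c_1\rceil,\qquad\delta=1/n,\qquad b=\kappa/2,\qquad\omega=\min\{\sqrt\kappa/2,\,n\}.
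\]
Let $O_\phi$ be the rotation of $\R^2$ by the angle $\phi$, and let $S(\phi)=O_\phi\diag(2,b)\,O_\phi^\top$. Consider the planar equation
\begin{equation}\label{eq:linear}
  U_0=0,\qquad dU_t=-S(\omega t)U_t\dd t+\sqrt2\dd B'_t,
\end{equation}
where $B'$ consists of two coordinates of $B$.

Since $\kappa\ge16$, we have $\omega^2\le b-3$, so the equation $(\ell-2)(b-\ell)=\omega^2$ has a root $\ell\in[2,3]$. This root is an eigenvalue of $\left(\begin{smallmatrix}2&\omega\\-\omega&b\end{smallmatrix}\right)$. Let $w$ be a corresponding unit eigenvector. Then $v_t=e^{-\ell(1-t)}O_{\omega t}w$ solves $\dot v_t=S(\omega t)v_t$, and consequently
\[
  F\coloneqq\scal{v_1,U_1}=\sqrt2\int_0^1\scal{v_t,dB'_t},\qquad\abs{v_1}=1.
\]
The vector $\dot v_t$ turns at angular speed $\omega$ and has length $e^{-\ell(1-t)}\sqrt{\ell^2+\omega^2}$. In Lemma \ref{lem:adaptive}, take $m_k=1$ and $u_k=-\dot v_{t_k}/\abs{\dot v_{t_k}}$, viewed as a vector in the coordinate plane of $B'$. Integrating by parts and using $\omega\delta\le1$, we get
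\[
  \partial_kF=\sqrt2\int\Lambda_k(t)\,\abs{\dot v_t}\cos\big(\omega(t-t_k)\big)\dd t\in[c_1L,L],
  \qquad L=\frac{\sqrt2}4\,\delta^{3/2}\sqrt{\ell^2+\omega^2}.
\]
Hence every method with $N$ evaluations satisfies
\begin{equation}\label{eq:linear-lower}
  \norm{F-\hat F}_{L^2}\ge\tfrac12c_1L\sqrt n\gtrsim\frac\omega n\gtrsim\min\Big\{\frac{\sqrt\kappa}N,1\Big\}.
\end{equation}

\paragraph{Realization by a convex potential}
We add a coordinate $z$, started far from the origin, which serves as a clock. Choose $\phi\in C_c^\infty(\R)$ with $\phi(e^{-2t})=\omega t$ for $0\le t\le1$. Choose also a smooth function $\vartheta\colon\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\tau<1$ and $x\in\R^2$, set $\vartheta_\tau(x)=\vartheta(\tau\log\abs x)$, with $\vartheta_\tau(0)=1$. This cutoff equals $1$ near the origin, vanishes for $\abs x\ge e^{-1/\tau}$, and satisfies
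\[
  \abs x\,\abs{\nabla\vartheta_\tau(x)}+\abs x^2\,\norm{\hess\vartheta_\tau(x)}=O(\tau).
\]
Define on $\R\times\R^2$ the smooth function
\[
  W(z,x)=z^2+\abs x^2+\tfrac12\vartheta_\tau(x)\scal[\big]{x,\big(S(\phi(z))-2I_2\big)x}.
\]
In $\hess W$, the terms in which $\vartheta_\tau$ is differentiated are $O(\tau)$, and those in which $\phi$ is differentiated are $O(e^{-1/\tau})$, with constants depending on $\kappa$ and $\phi$. Thus, uniformly in $(z,x)$ as $\tau\downarrow0$,
\[
  \hess W=\diag\big(2,\ 2(1-\vartheta_\tau)I_2+\vartheta_\tau S(\phi(z))\big)+o(1).
\]
The leading matrix has spectrum in $[2,\kappa/2]$, so we can fix $\tau$ such that $I_3\preceq\hess W\preceq\kappa I_3$. The curve $\varphi_t=(e^{-2t},0)$ is a gradient flow of $W$, and $\hess W(\varphi_t)=\diag(2,S(\omega t))$ for $0\le t\le1$.

The potential $W_R=R^2W(\cdot/R)$ satisfies the same Hessian bounds. Let $X^R$ be its Langevin dynamics started from $R\varphi_0$, and put $Z^R=X^R-R\varphi$. Then
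\[
  Z^R_0=0,\qquad dZ_t^R=-\Big(\int_0^1\hess W\big(\varphi_t+sZ_t^R/R\big)\dd s\Big)Z_t^R\dd t+\sqrt2\dd B_t.
\]
Gr\"onwall's lemma gives $\sup_{t\le1}\abs{Z_t^R}\le\sqrt2\,e^\kappa\sup_{t\le1}\abs{B_t}$ for all $R$. So the matrix in the drift converges to $\hess W(\varphi_t)$ as $R\to\infty$, uniformly in $t$. By Gr\"onwall's lemma again and dominated convergence, the $x$-component of $X_1^R$ converges in $L^2$ to the solution $U_1$ of \eqref{eq:linear}. For $R$ large, \eqref{eq:linear-lower} therefore holds, with half the constant, for the projection of this component on $v_1$.

Finally, let $V$ be the sum of $\lfloor d/3\rfloor\ge d/5$ copies of $W_R$ on disjoint triples of coordinates, plus the squares of the remaining coordinates. Start each triple from $R\varphi_0$. Summing the squared errors over the triples proves the lower bound.\qed

\end{document}
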